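# The Correction Factor for Bootstrapping Convex-Hull Estimators of Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex-hull estimator of a concave boundary with $p$ inputs is biased downward. The translation bootstrap estimates this bias by shifting the data upward, discarding the points that cross the fitted boundary, and fitting again. It requires a correction factor, which has not been available for the convex hull. We consider an interior point where the boundary has a continuous, nonsingular Hessian and the density is continuous and positive. There the factor is a constant $\kappa_p$ depending only on $p$. We prove that $1<\kappa_p\le\bar\kappa_p$, where $\bar\kappa_p$ is an explicit functional of the limit distribution of the estimator at a single point. In particular, $\kappa_1<1.25$ and $\kappa_2<1.15$. As $p\to\infty$, the upper bound is exact up to an exponentially small error, and $\kappa_p=1+4p^{-2}+O(p^{-5/2})$. The main tool is an exact identity, valid for every compactly supported distribution and every sample size exceeding the dimension: the expected volume of the convex hull is a beta mixture of the volumes of the zonoid trimmed regions.

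*Key words and phrases.* Bias correction, convex hull, convex peeling, frontier function, translation bootstrap, zonoid trimming.

*AMS subject classifications.* Primary 62G05; secondary 62G09, 60D05.

## 1 Introduction

Suppose that we observe $n$ independent pairs $(X_i,Y_i)$ with a common density $f$ on

$$G=\{(x,y)\in[0,1]^p\times\mathbb R:\ 0\le y\le g(x)\},$$

where the boundary $g$ is concave and unknown. Write $\hat G$ for the convex hull of the data together with $[0,1]^p\times\{0\}$. Its roof $\hat g$ is the *convex-hull estimator*, on which data envelopment analysis is built.

At a regular point the bias of $\hat g$ has the same order $n^{-2/(p+2)}$ as its stochastic error. The limit distribution was obtained by Gijbels, Mammen, Park and Simar (1999) for $p=1$ and by Jeong and Park (2004) in general; see also Kneip, Simar and Wilson (2008). Using it for bias correction requires estimates of the density at the boundary and of the determinant of the Hessian.

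The translation bootstrap of Hall and Park (2002) needs neither. It lets a translate of $\hat g$ play the part of $g$, and measures the error made in recovering it from the data beneath. However, $\hat g$ is polyhedral at exactly the scale that determines the bias, so the outcome has to be multiplied by a constant. Jeong and Park (2004, Subsection 3.2) set the method aside partly because this constant was unavailable for the convex hull. This suggests a question. How much of its own bias does the convex hull reproduce when it is treated as the truth, and does the discrepancy grow with the number of inputs?

We show that it always reproduces too little, but that the missing fraction is asymptotic to $4/p^2$. We also give a formula which bounds the correction factor from above in every dimension and is exponentially accurate as $p$ grows. We do not obtain a closed form for the factor at a fixed $p$. Throughout, the limit in $n$ is taken before the limit in $p$.

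The problem is closely connected with convex peeling. The factor is the ratio of the mean depth of the first convex layer to the mean gap between the first two layers. The constant for the first layer is due to Wieacker (1978), and the weak inequality $\kappa_p\ge1$ is in the spirit of Groemer (1974). For later layers in a ball, Calka and Quilan (2023) proved that the corresponding limits exist. Calder and Smart (2020) found the limit shape of the whole peeling up to a dimensional constant. These constants were not evaluated, and we know of no earlier sharp estimate for any layer beyond the first.

The difficulty is that the second layer is the hull of a sample from a random, nonsmooth set. The comparison with floating bodies of Bárány and Larman (1988) applies to such sets but gives only orders of magnitude. We replace it by an exact identity involving the zonoid trimmed regions of Koshevoy and Mosler (1997). For uniform distributions these are the Ulam floating bodies of Huang, Slomka and Werner (2019). For a single random simplex the identity follows from the classical formula for the volume of a zonoid; see Vitale (1991). It has a combinatorial relative in the relation between tiles and sections of zonotopes in Galashin, Postnikov and Williams (2022). We have not seen it stated for general sample sizes.

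Section 2 contains the main results. The factor is identified in Subsection 2.1, the volume identity is proved in Subsection 2.2, and the bounds and the expansion follow in Subsections 2.3 and 2.4. Section 3 gives numerical bounds and treats the later layers.

## 2 Main results

**2.1. Definitions and basic properties.** Fix $x_0\in(0,1)^p$. We assume

ASSUMPTION (A1). The function $g$ is concave, and $f$ vanishes outside $G$. □

ASSUMPTION (A2). The restriction of $f$ to $G$ is continuous at $(x_0,g(x_0))$, with value $f_0>0$. □

ASSUMPTION (A3). The function $g$ is of class $C^2$ near $x_0$, and $\Lambda=-\nabla^2g(x_0)/2$ is positive definite. □

For $u\ge0$, let $\hat g_u$ be the convex-hull estimator computed from those points $(X_i,Y_i+u)$ that satisfy $Y_i+u<\hat g(X_i)$. The translation bootstrap estimates $E\{g(x_0)-\hat g(x_0)\}$ by

$$\hat\beta=\int\{\hat g(x_0)-\hat g_u(x_0)\}\,\pi_n(du),$$

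where $\pi_n$ is a nonrandom probability measure on $[0,u_n]$ and $u_n\to0$.

To describe the limit, put $\gamma=(p+2)/2$ and $\tau=\gamma/\omega_p$, where $\omega_p$ is the volume of the unit ball of $\mathbb R^p$. Then

$$\tau\int(h-|x|^2)_+\,dx=h_+^\gamma,\qquad \frac\tau2\int(h-|x|^2)_+^2\,dx=\frac{h_+^{\gamma+1}}{\gamma+1}.\tag{2.1}$$

Set $D_0\equiv0$. Given $D_k$, let $\eta_{k+1}$ be a Poisson process of intensity $\tau$ on $\{y<-|x|^2-D_k(x)\}$. Write the roof of its convex hull as $-|x|^2-D_{k+1}(x)$.

The part of $\{y\le-|x|^2\}$ above any nonvertical hyperplane is bounded, so these roofs are locally polyhedral. The shears $(x,y)\mapsto(x+w,\ y-2w^Tx-|w|^2)$ preserve volume, convexity and $y+|x|^2$. Hence each $D_k$ is a stationary, continuous, nonnegative random field. Define

$$D=D_1(0),\qquad d_k=ED_k(0),\qquad \kappa_p=\frac{d_1}{d_2-d_1}.$$

Up to scale, $-D$ has the limit distribution of Jeong and Park (2004).

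PROPOSITION 1. *Assume (A1)–(A3), and let $\sigma_n=\{\tau(\det\Lambda)^{1/2}/(nf_0)\}^{1/\gamma}$. Then*

$$\sigma_n^{-1}E\{g(x_0)-\hat g(x_0)\}\to d_1,\qquad \sigma_n^{-1}E\hat\beta\to d_2-d_1 .$$

*Thus $\hat g(x_0)+\kappa\hat\beta$ has bias $o(n^{-2/(p+2)})$ if and only if $\kappa=\kappa_p$.*

PROOF. It suffices to treat a point mass $\pi_n$ at an arbitrary sequence $u=u(n)\to0$. Following Jeong and Park (2004), we pass to the coordinates

$$\sigma_n^{-1/2}\Lambda^{1/2}(x-x_0),\qquad \sigma_n^{-1}\{y-g(x_0)-\nabla g(x_0)^T(x-x_0)\}.$$

In them the boundary tends to $-|x|^2$ and the intensity beneath it tends to $\tau$, both locally uniformly. The floor $[0,1]^p\times\{0\}$ leaves every compact set.

We need a continuity property. Let concave functions $g_n$ converge locally uniformly to $g_\infty\le-|x|^2$. Let $\zeta_n$ be random sets beneath $g_n$ which converge in total variation, on each compact set, to a Poisson process $\zeta$ of intensity $\tau$ beneath $g_\infty$. Take an affine function $\ell$ supporting the roof of $\zeta$ at $x$. Since $g_\infty-\ell\to-\infty$ at infinity, concavity confines the sets $\{\ell\le y\le g_n\}$, for all large $n\le\infty$, to one compact set. If $\zeta_n$ and $\zeta$ agree on this set, their roofs agree at $x$. So the finite-dimensional distributions of the roofs converge. By concavity, the roofs converge in distribution for the locally uniform topology.

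Applied to the sample, this shows that the transformed $\hat g$ converges to $-|x|^2-D_1$. Given $\hat G$, the $n-N$ observations that are not vertices are independent with density $f/\int_{\hat G}f$ on $\hat G$. We have $\int_{\hat G}f\to1$ almost surely. A vertex lies outside the hull of the other observations, so also $EN/n\to0$. By Skorokhod's representation and (A2), the continuity property applies again, conditionally on $\hat G$, to the translated sample. Hence $\sigma_n^{-1}\{g(x_0)-\hat g_u(x_0)\}\to D_2(0)$ in distribution.

It remains to prove uniform integrability. Let $1\le r\le\epsilon n^{1/(p+2)}$ with $\epsilon$ small. For each sign vector $(s_1,\dots,s_p)$ consider, in the new coordinates, the boxes

$$\{s_jx_j\in[r,2r]\ \forall j\}\times[-9pr^2,-8pr^2],\qquad \{s_jx_j\in[0,r]\ \forall j\}\times[-10pr^2,-9pr^2).$$

They lie beneath the boundary. If each box of the first kind contains an observation, the first roof is at least $-9pr^2$ on $[-r,r]^p$. If also each box of the second kind contains a translated observation, the second roof is at least $-10pr^2$ at the origin. By (A2), this fails with probability at most $2^{p+1}\exp(-cr^{p+2})$. Since $0\le\hat g_u\le\hat g\le g$, both rescaled errors are uniformly integrable. □

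**2.2. The expected volume of a convex hull.** For a finite, compactly supported measure $\mu$ on $\mathbb R^q$ and $m>0$, the *zonoid trimmed region* is

$$\mathcal Z_m(\mu)=\Big\{m^{-1}\int z\,d\nu:\ 0\le\nu\le\mu,\ |\nu|=m\Big\},$$

where $|\nu|$ denotes total mass. It is the convex set of barycentres of the parts of $\mu$ having mass $m$.

THEOREM 1. *Let $Z_1,\dots,Z_n$ be independent with a compactly supported distribution $\mu$ on $\mathbb R^q$, and let $n\ge q+1$. Then*

$$E\,\mathrm{vol}\,\mathrm{conv}(Z_1,\dots,Z_n)=\frac{n!}{q!\,(n-q-1)!}\int_0^1\mathrm{vol}\,\mathcal Z_\alpha(\mu)\;\alpha^q(1-\alpha)^{n-q-1}\,d\alpha .$$

PROOF. Both sides vanish if $\mu$ is carried by a hyperplane, so assume that it is not. Write $\bar z=(1,z)$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $\theta\in\mathbb R^{q+1}$ put

$$F(\theta)=\int\bar z\,\Phi(\theta^T\bar z)\,d\mu,$$

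and denote its first coordinate by $F_0(\theta)$.

Attach independent standard normal heights to the sample points. Almost surely, the lower facets of the lifted points project to simplices that tile the hull, whenever the hull has positive volume. A nondegenerate simplex is a tile exactly when the affine function $\theta^T\bar z$ interpolating its $q+1$ heights lies below all the other heights. Given the simplex and $\theta$, this has probability $\{1-F_0(\theta)\}^{n-q-1}$.

Let $\Delta=\det(\bar z_0,\dots,\bar z_q)$. The simplex has volume $|\Delta|/q!$, and the change from its heights to $\theta$ has Jacobian $|\Delta|$. The expected volume is therefore

$$\binom n{q+1}\frac1{q!}\int\{1-F_0(\theta)\}^{n-q-1}\int\Delta^2\prod_{i=0}^q\varphi(\theta^T\bar z_i)\,\mu(dz_i)\,d\theta .$$

By the Cauchy–Binet formula, the inner integral is $(q+1)!$ times the determinant of $\int\bar z\bar z^T\varphi(\theta^T\bar z)\,d\mu$. This matrix is positive definite, and it is the Jacobian matrix of $F$.

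Consider the lift zonoid $L=\{\int\bar z\,d\nu:0\le\nu\le\mu\}$, whose support function is $\int(\theta^T\bar z)_+\,d\mu$. The map $F$ is the gradient of the strictly convex function $Q(\theta)=\iint(\theta^T\bar z-s)_+\varphi(s)\,ds\,d\mu$. So $F$ is injective, and its range is an open subset of $L$. The function $Q$ differs from the support function by a bounded amount. Thus, for $\zeta$ interior to $L$, the function $Q(\theta)-\zeta^T\theta$ attains its minimum, and $\zeta$ lies in the range of $F$.

Substituting $\zeta=F(\theta)$, we find that the expected volume equals

$$\frac{n!}{q!\,(n-q-1)!}\int_L(1-\zeta_0)^{n-q-1}\,d\zeta .$$

The section of $L$ at $\zeta_0=\alpha$ is $\alpha\mathcal Z_\alpha(\mu)$, which gives the result. □

Write $T_a$ for a gamma variable with shape $a$ and unit scale, independent of everything else. Averaging Theorem 1 over a Poisson sample size shows that a Poisson process $\eta$ with finite, compactly supported intensity measure $\mu$ satisfies

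$$E\,\mathrm{vol}\,\mathrm{conv}(\eta)=E\,\mathrm{vol}\,\mathcal Z_{T_{q+1}}(\mu).\tag{2.2}$$

From now on $q=p+1$ and $T=T_{p+2}$.

We next carry (2.2) over to the limit model. Fix $k\ge0$, write $\xi=D_k$, and let $\mu$ be the intensity measure of $\eta_{k+1}$ given $\xi$. Define

$$\Psi_m=\max_{t\in\mathbb R,\ b\in\mathbb R^p}\Big[t-\frac\tau{2m}\int\{t+b^Tx-|x|^2-\xi(x)\}_+^2\,dx\Big].\tag{2.3}$$

The subtracted term equals $m^{-1}\int(y+t+b^Tx)_+\,d\mu$. The objective is concave and continuously differentiable, and it tends to $-\infty$ at infinity. Let $(t^*,b^*)$ be a maximizer, and put $\rho^*=(t^*+b^{*T}x-|x|^2-\xi)_+$.

For bounded, compactly supported $\rho\ge0$ and $1\le j\le p$, set

$$J(\rho)=\frac\tau m\int\rho\,\Big(|x|^2+\xi+\frac\rho2\Big),\qquad A_0(\rho)=\frac\tau m\int\rho-1,\qquad A_j(\rho)=\frac\tau m\int x_j\rho .$$

The inequality $z_+^2/2\ge\rho z-\rho^2/2$ gives

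$$\Psi_m\le J(\rho)-t^*A_0(\rho)-\sum_{j=1}^pb_j^*A_j(\rho),\tag{2.4}$$

with equality if and only if $\rho=\rho^*$ almost everywhere. The first-order conditions say that $A_j(\rho^*)=0$ for $0\le j\le p$. Thus $\Psi_m=J(\rho^*)\ge0$, and the maximizer is unique. Geometrically, the part of $\mu$ above the hyperplane $y=-t^*-b^{*T}x$ has mass $m$ and barycentre $(0,-\Psi_m)$.

PROPOSITION 2. *For every $k\ge0$ we have $d_{k+1}=E\Psi_T$.*

PROOF. Let $K_R=\{-R^2\le y\le-|x|^2\}$, and let $L_R$ be its flat base. Conditionally on $\xi$, apply (2.2) to the sum of $\mu|_{K_R}$ and $N$ times Lebesgue measure on $L_R$. As $N\uparrow\infty$, the sets on the two sides increase, apart from boundary points, to $\mathrm{conv}\{(\eta_{k+1}\cap K_R)\cup L_R\}$ and $C_{R,T}$, where

$$C_{R,m}=\Big\{m^{-1}\Big(\int z\,d\nu+(m-|\nu|)\,l\Big):\ 0\le\nu\le\mu|_{K_R},\ |\nu|\le m,\ l\in L_R\Big\}.$$

Both limits are convex, contain $L_R$ and lie in $K_R$. Write their roofs as $-|x|^2-D^R(x)$ and $-|x|^2-\Psi^R_T(x)$. By monotone convergence,

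$$\int_{|x|<R}ED^R(x)\,dx=\int_{|x|<R}E\Psi_T^R(x)\,dx.\tag{2.5}$$

Let $\Psi_m(x)$ be (2.3) computed from $\xi(x+\cdot)$. We first show that $\Psi^R_m(x)\le\Psi_m(x)$. The point $z=(x,-|x|^2-\Psi_m(x))$ is the barycentre of some $\nu\le\mu$ of mass $m$. There is nothing to prove unless $z$ lies above $L_R$ and $\nu$ has mass outside $K_R$. In that case let $z_1$ and $z_2$ be the barycentres of the parts of $\nu$ inside and outside $K_R$. The segment from $z_2$ to $z$ meets $L_R$ at a point $l$. Then $z=\lambda z_1+(1-\lambda)l$ with $0\le\lambda\le\nu(K_R)/m$, and so $z\in C_{R,m}$.

For the converse, shear $x$ to the origin. Every point $(x',y')$ of the base then satisfies $-y'\ge\max\{|x'|^2,(R-|x|)^2\}$. So the base lies below the optimal hyperplane once $R-|x|$ exceeds a finite function $\varrho$ of $(t^*,b^*)$. When this happens, each $(0,y)\in C_{R,m}$ satisfies

$$y+t^*\le m^{-1}\int(y'+t^*+b^{*T}x')_+\,d\mu=t^*-\Psi_m(x),$$

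so that $\Psi_m^R(x)=\Psi_m(x)$. By stationarity,

$$E[\Psi_T;\ \varrho<R-|x|]\le E\Psi_T^R(x)\le E\Psi_T .$$

The same two arguments apply to $D^R$. One uses a convex combination of points of $\eta_{k+1}$ in the first, and a supporting hyperplane of the roof in the second. Now divide (2.5) by $\omega_pR^p$ and let $R\to\infty$. □

For $k=0$, formula (2.1) shows that $\rho^*$ and $\Psi_m$ are

$$\rho_m(x)=(m^{1/\gamma}-|x|^2)_+,\qquad a(m)=\frac\gamma{\gamma+1}\,m^{1/\gamma}.$$

Proposition 2 then recovers Wieacker's constant in the form

$$d_1=Ea(T)=\frac{\gamma}{\gamma+1}\,\frac{\Gamma(p+2+1/\gamma)}{\Gamma(p+2)}.\tag{2.6}$$

**2.3. Bounds in every dimension.** The constant $d_2$ depends on the whole field $D_1$. For fixed $(t,b)$, however, the mean of the objective in (2.3) involves only the distribution of $D$. Define

$$\psi(m)=\max_t\Big\{t-\frac{E(t-D)_+^{\gamma+1}}{(\gamma+1)m}\Big\},\qquad \bar\kappa_p=\frac{d_1}{E\psi(T)-d_1}.\tag{2.7}$$

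THEOREM 2. *For every $p\ge1$ we have $1<\kappa_p\le\bar\kappa_p<\infty$.*

PROOF. Take $k=1$. By Proposition 2 and (2.6), it suffices to show that

$$a(m)<\psi(m)\le E\Psi_m<a(m)+d_1\qquad\text{for all }m>0.\tag{2.8}$$

The first inequality follows by taking $t=m^{1/\gamma}$, because $D>0$. For the second, take $b=0$ and a nonrandom $t$ in (2.3), and use stationarity and (2.1).

For the third, (2.4) gives

$$\Psi_m\le J(\rho_m)=a(m)+\frac\tau m\int\rho_m\,\xi,$$

and the right side has mean $a(m)+d_1$. Equality would require $\rho_m=\rho^*$, so that $\xi$ would be affine near the origin. This is impossible because $|x|^2+\xi$ is piecewise affine. □

**2.4. Large dimension approximation.** In this subsection $p\to\infty$, and $c$, $C$ and all implied constants are absolute. We begin with the distribution of $D$. The factorization in the next lemma comes from the usual computation for cells of Poisson–Delaunay type tessellations; compare Gusakova, Kabluchko and Thäle (2022).

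LEMMA 1. *For every $p\ge1$ we have $D=H(1-|U|^2)$, where $H^\gamma$ is distributed as $T_{p+1}$ and $U$ is an independent vector in the unit ball. The vertices $(x_i,y_i)$ of the facet over the origin satisfy $-y_i\le H(1+|U|)^2$. Moreover,*

$$T_\gamma|U|^2\overset d=B_0S,\qquad S=\sum_{j=1}^p\varepsilon_jB_j.\tag{2.9}$$

*Here the $\varepsilon_j$ are standard exponential, $B_0\sim\mathrm{Beta}(\frac p2,\frac12)$, $B_j\sim\mathrm{Beta}(\frac12,\gamma+\frac12)$ for $1\le j<p$, and $B_p\sim\mathrm{Beta}(\frac32,\gamma-\frac12)$, all independent.*

PROOF. The hyperplane $y=|x-w|^2-|x|^2-h$ cuts off the set

$$\mathrm{cap}(w,h)=\{(x,y):\ |x-w|^2-h\le y+|x|^2\le0\},$$

which contains no point of $\eta_1$ with probability $\exp(-h^\gamma)$. Apply the Mecke formula to the $p+1$ vertices and replace their heights by $(w,h)$. The Jacobian is proportional to $\mathrm{vol}\,\mathrm{conv}(x_0,\dots,x_p)$. Then put $x_i=w+h^{1/2}V_i$ and $U=-h^{-1/2}w$. The joint density of $(h,U,V_0,\dots,V_p)$ is proportional to

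$$h^{p(p+3)/2}e^{-h^\gamma}\ \mathrm{vol}\,\mathrm{conv}(V_0,\dots,V_p)\ 1\{U\in\mathrm{conv}(V_0,\dots,V_p)\},\qquad |V_i|\le1.$$

Since $D=h-|w|^2$ and $-y_i=h(1-2V_i^TU+|U|^2)$, the first two assertions follow.

The marginal density of the $V_i$ is proportional to the squared volume of their simplex, and $U$ is uniform in this simplex. Let $V$ be uniform in the unit ball, let $e$ be the first coordinate vector, and let $|s|<1$. The Dirichlet integral and the Cauchy–Binet formula give

$$E(1-se^TU)^{-(p+1)}=E\prod_{i=0}^p(1-se^TV_i)^{-1}=\frac{\det E\{\bar V\bar V^T/(1-se^TV)\}}{\det E\,\bar V\bar V^T}.$$

Write $(a)_k$ for the rising factorial. The matrices are block diagonal. Each of the last $p-1$ diagonal entries contributes the factor

$$\sum_k\frac{(1/2)_k}{(\gamma+1)_k}s^{2k}=Ee^{s^2\varepsilon_jB_j},\qquad j<p.$$

The leading $2\times2$ block contributes

$$\frac{p+2}{s^2}\{E(1-se^TV)^{-1}-1\}=\sum_k\frac{(3/2)_k}{(\gamma+1)_k}s^{2k}=Ee^{s^2\varepsilon_pB_p}.$$

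So the ratio of determinants is $Ee^{s^2S}$. By spherical symmetry, $E(e^TU)^{2k}=E|U|^{2k}(1/2)_k/(p/2)_k$. Comparing coefficients of $s^{2k}$ gives

$$(\gamma)_k\,E|U|^{2k}=\frac{(p/2)_k}{((p+1)/2)_k}\,ES^k.$$

The two sides of (2.9) therefore have the same moments. These determine the distribution, since the left side is at most $T_\gamma$. □

The cases $k=1,2$ read

$$E|U|^2=\frac{2p}{(p+1)(p+4)},\qquad E|U|^4=\frac{4p(p+2)(p+9)}{(p+1)(p+3)(p+4)^2(p+6)}.\tag{2.10}$$

Put $W=D-d_1$, $v=EW^2$ and $d_*=(ED^{-\gamma})^{-1/\gamma}$.

LEMMA 2. *As $p\to\infty$,*

*(i) $\gamma\log d_1=\log p-1+\frac5{2p}+O(p^{-2})$, and $E\,a(T)^{1/2}=d_1^{1/2}\{1+O(p^{-3})\}$;*

*(ii) $v=16d_1^2p^{-3}\{1+O(p^{-1})\}$, and $E|W|^3=O(p^{-9/2})$;*

*(iii) $E(1-|U|^2)^{-\gamma}=O(1)$, and $d_*\ge d_1\{1-4p^{-2}-O(p^{-3})\}$.*

PROOF. Part (i) follows from (2.6) and the expansion

$$\log ET^s=s\Big\{\log p+\frac3{2p}+O(p^{-2})\Big\}+O(s^2/p),\qquad 0\le s\le1.$$

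Since $(\log\Gamma)''(x)=x^{-1}+O(x^{-2})$, we have $EH^2/(EH)^2=1+4p^{-3}+O(p^{-4})$. By (2.10), the corresponding ratio for $1-|U|^2$ is $1+12p^{-3}+O(p^{-4})$. This gives the formula for $v$.

The variable $S$ has mean $1+O(p^{-1})$, and its $p$ independent summands have fourth moments $O(p^{-4})$. By (2.9) and Jensen's inequality,

$$\|\gamma|U|^2-1\|_4\le\|B_0S-1\|_4=O(p^{-1/2}).$$

Apply $|x^{1/\gamma}-1|\le\gamma^{-1}|x-1|\max(1,x^{-1})$ to $x=H^\gamma/(p+1)$ to get $\|H-EH\|_4=O(p^{-3/2})$. Hence $\|W\|_4=O(p^{-3/2})$, which proves (ii).

By (2.9) and Jensen's inequality again,

$$E(1-|U|^2)^{-\gamma}=Ee^{B_0S}\le E\{(Ee^S)^{B_0}\}.$$

For $p\ge2$,

$$Ee^S=\Big(\frac{p+2}{p+1}\Big)^{p-1}\frac{p+2}{p-1}=\exp\Big\{1+\frac1{2p}+O(p^{-2})\Big\}.$$

Also $E(1-B_0)=1/(p+1)$ and $E(1-B_0)^2=O(p^{-2})$. Therefore $\log E(1-|U|^2)^{-\gamma}\le1-\frac1{2p}+O(p^{-2})$. Since $EH^{-\gamma}=1/p$, we obtain $\gamma\log d_*\ge\log p-1+\frac1{2p}-O(p^{-2})$. Comparison with (i) proves (iii). □

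Let $I=[p/2,2p]$, so that $P(T\notin I)\le Ce^{-cp}$. By Lemma 2(i), $d_1\to1$, and $m^{1/\gamma}=d_1\{1+O(p^{-1})\}$ uniformly on $I$.

LEMMA 3. *We have $E\psi(T)=d_1\{2-4p^{-2}+O(p^{-5/2})\}$. The maximizer $t_m$ in (2.7) tends to $2$ uniformly for $m\in I$.*

PROOF. For $t>0$, maximizing over $D$ gives

$$(t-D)_+^{\gamma+1}D^\gamma\le(\gamma+1)^{\gamma+1}\gamma^\gamma\Big(\frac t{2\gamma+1}\Big)^{2\gamma+1}.$$

Insert this in (2.7) with $t=(2+1/\gamma)\{a(m)d_*\}^{1/2}$. The result is

$$\psi(m)\ge2\{a(m)d_*\}^{1/2}.\tag{2.11}$$

By Lemma 2, it follows that $E\psi(T)\ge d_1\{2-4p^{-2}-O(p^{-3})\}$.

For the upper bound, let $m\in I$ and write $t_m=d_1+s$. The first-order condition is $E(s-W)_+^\gamma=m$, so $s\le m^{1/\gamma}$ by Jensen's inequality. On the other hand, $s\ge\psi(m)-d_1\ge1-o(1)$ by (2.11). Thus $s\to1$ and $t_m\to2$.

For all real $x$, Taylor's formula gives

$$(1-x)_+^{\gamma+1}\ge1-(\gamma+1)x+\tfrac12\gamma(\gamma+1)x^2(1-\gamma x_+).$$

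Take $x=W/s$ and use Lemma 2(ii) with $s\le d_1\{1+O(p^{-1})\}$. We get $E(s-W)_+^{\gamma+1}\ge(1+\epsilon)s^{\gamma+1}$, where $\epsilon=2/p-O(p^{-3/2})$. Consequently

$$\psi(m)\le d_1+a\Big(\frac m{1+\epsilon}\Big)=d_1+a(m)-4d_1p^{-2}+O(p^{-5/2}).$$

For $m\notin I$ use (2.8). Averaging over $m=T$ completes the proof. □

The last lemma shows that the middle inequality in (2.8) loses almost nothing. The reason is that $D_1$ is nearly independent at two typical points of a high-dimensional cap.

LEMMA 4. *We have $0\le d_2-E\psi(T)\le Ce^{-cp}$.*

PROOF. Take $k=1$. By Proposition 2 and (2.8), it suffices to show that $E\Psi_m-\psi(m)\le Ce^{-cp}$ uniformly for $m\in I$.

First we bound the multipliers. Apply (2.4) to $\rho=0$, to $2\rho_m$, and to the translates of $\rho_m$ by the coordinate vectors $\pm e_j$. Since $\Psi_m\ge0$,

$$0\le t^*\le J(2\rho_m),\qquad \pm b_j^*\le J\{\rho_m(\cdot\mp e_j)\}.$$

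Each right side is at most a constant plus twice a fixed weighted average of $D_1$. Hence $\|t^*\|_2\le C$ and $\|b_j^*\|_2\le C$.

For a small constant $\delta\in(0,1/2)$, take

$$\rho(x)=\{t_m-|x|^2-D_1(x)\}_+\,1\{D_1(x)\ge1-\delta\}.$$

Without the indicator, (2.1) and the condition $E(t_m-D)_+^\gamma=m$ would give $EA_0=0$ and $EJ=\psi(m)$. The indicator can only decrease $J$. So (2.4) yields

$$E\Psi_m-\psi(m)\le C\sum_{j=0}^p\|A_j(\rho)\|_2.\tag{2.12}$$

For $j\ge1$ we have $EA_j=0$, because $E\rho(x)$ depends only on $|x|$. For large $p$,

$$m\,|EA_0|=E[(t_m-D)_+^\gamma;\ D<1-\delta]\le\{(1-\delta)(t_m-1+\delta)\}^\gamma\,ED^{-\gamma}.$$

This is exponentially small, since the expression in braces tends to $1-\delta^2$ and $ED^{-\gamma}=O(1/p)$.

It remains to bound the variances. Put $C_x=\mathrm{cap}(x,6/5)$. By Lemma 1, the vertices of the facet over the origin lie in $C_0$ unless $H>1.1$ or $|U|>0.04$. By Markov's inequality and Lemma 2(iii), both events have exponentially small probability. By stationarity, the same holds at every $x$.

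If $|x-x'|\ge1$, averaging the defining inequalities shows that $C_x\cap C_{x'}\subset\mathrm{cap}\{(x+x')/2,\ 0.95\}$. This set meets $\eta_1$ with probability at most $0.95^\gamma$. Outside these exceptional events, $D_1(x)$ and $D_1(x')$ equal their versions computed from the points in $C_x\setminus C_{x'}$ and $C_{x'}\setminus C_x$, and those versions are independent. Since $\rho$ is bounded,

$$|\mathrm{cov}\{\rho(x),\rho(x')\}|\le Ce^{-c_0p}\qquad\text{whenever }|x-x'|\ge1,$$

where $c_0>0$ does not depend on $\delta$.

Two independent uniform points in the unit ball have norms above $0.9$ and inner product below $0.3$, except with exponentially small probability. They are then more than distance $1$ apart. After decreasing $c_0$, the proportion of pairs within distance $1$ is thus at most $Ce^{-c_0p}$ in every ball of radius at least $1$.

For large $p$, the function $\rho$ vanishes outside the ball $|x|^2\le1+2\delta$, whose volume is $\gamma(1+2\delta)^{p/2}/\tau$. It follows that

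$$\mathrm{var}\,A_j(\rho)\le C(1+2\delta)^pe^{-c_0p},\qquad 0\le j\le p.$$

Choose $\delta$ with $1+2\delta<e^{c_0}$ and substitute in (2.12). □

Lemmas 3 and 4 give the following theorem.

THEOREM 3. *There are absolute constants $c,C>0$ such that $0\le\bar\kappa_p-\kappa_p\le Ce^{-cp}$. As $p\to\infty$,*

$$\kappa_p=1+\frac4{p^2}+O(p^{-5/2}).$$

## 3 Applications in Practice

**3.1. Evaluation of the factor.** Formula (2.7) uses only the distribution of $D$. It can therefore be evaluated from the Monte Carlo scheme of Jeong and Park (2004), with the simulated errors rescaled to have mean $d_1$. No second hull has to be computed.

For $p=1,2$ a bound is available without simulation. Here $1<\gamma\le2$, so that

$$(1+x)_+^{\gamma+1}\le1+(\gamma+1)x+\tfrac12\gamma(\gamma+1)x^2\{1+(\gamma-1)x_+/3\}.$$

Take $t=d_1+m^{1/\gamma}$ in (2.7) and $x=-Wm^{-1/\gamma}$. Since $-W\le d_1$,

$$2d_1-E\psi(T)\le\frac{\gamma v}2\Big\{ET^{-1/\gamma}+\frac{(\gamma-1)d_1}3\,ET^{-2/\gamma}\Big\}.\tag{3.1}$$

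Every quantity on the right is explicit by (2.6), (2.10) and Lemma 1. Table 1 lists the values.

Table 1: *Bounds on the correction factor for one and two inputs.*

| $p$ | $d_1$ | $v$ | Right side of (3.1) | Conclusion |
|---|---|---|---|---|
| 1 | 1.20366 | 0.45622 | 0.23468 | $1<\kappa_1<1.25$ |
| 2 | 1.29241 | 0.24078 | 0.16794 | $1<\kappa_2<1.15$ |

Suppose that the factor is simply omitted. Under (A1)–(A3), the estimator $\hat g(x_0)+\hat\beta$ then retains asymptotically the fraction $1-1/\kappa_p$ of the original bias. This is below 20% for $p=1$ and below 13% for $p=2$.

For large $p$, the retained bias is asymptotic to $4d_1p^{-2}$ in units of $\sigma_n$. By Lemma 2(ii), the standard deviation of the limit distribution of $\hat g(x_0)$ is asymptotic to $4d_1p^{-3/2}$ in the same units. The retained bias is thus smaller by a factor $p^{-1/2}$. These statements concern bias only; we have not studied the variability that $\hat\beta$ adds.

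**3.2. Iterated bootstrap and convex peeling.** Given a convex layer of a Poisson process, the points beneath it again form a Poisson process. The fields $D_1,D_2,\dots$ are therefore distributed as the depths of the successive convex layers of $\eta_1$. The lower bound below is a first-moment argument of the kind used for longest chains; see Bollobás and Winkler (1988).

PROPOSITION 3. *For all $p\ge1$ and $k\ge1$,*

$$d_{k+1}-d_k<d_1,\qquad d_k\ge\frac{k\gamma}{e\,\Gamma(\gamma+1)^{1/\gamma}}.$$

*Hence $d_k=kd_1\{1+O(p^{-1}\log p)\}$ as $p\to\infty$, uniformly in $k$.*

PROOF. The argument for the last inequality in (2.8) applies with $\xi=D_k$. It gives the first assertion, and finiteness of $d_k$ follows by induction.

The roof at the origin is no higher than the highest point of $\eta_{k+1}$. Thus, for $\theta>0$,

$$Ee^{-\theta D_{k+1}(0)}\le E\sum_{(x,y)\in\eta_{k+1}}e^{\theta y}=\Gamma(\gamma+1)\,\theta^{-\gamma}\,Ee^{-\theta D_k(0)}.$$

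Iteration and Jensen's inequality give $\theta d_k\ge k\log\{\theta^\gamma/\Gamma(\gamma+1)\}$. Take $\theta=e\,\Gamma(\gamma+1)^{1/\gamma}$. The final assertion follows from Stirling's formula and Lemma 2(i). □

REMARK. For unit intensity beneath $y=-|x|^2/2$, all depths are multiplied by $(2^{-p/2}\tau)^{1/\gamma}$. The $k$-th layer then has mean depth

$$\frac{kp}{4\pi e}\,\{1+O(p^{-1}\log p)\},$$

uniformly in $k$. This gives the behaviour in high dimension of the layer spacing that underlies the limit shape theorem of Calder and Smart (2020).
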